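# The Exact Linear Rate for the Deterministic Optimization of Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best linear convergence rate of deterministic algorithms that minimize a $\mu$-strongly convex average of $n$ smooth convex functions by querying one function at a time. For every $n$ and every condition number $\kappa=L/\mu>1$, we identify an explicit number $\rho\in(0,1)$ such that no algorithm can guarantee a relative error below $\rho^K$ after $K$ queries, however it chooses its indices and points. A simple cyclic method attains this error up to a factor that does not depend on $K$. For large $\kappa$, the optimal number of queries behaves as $\sqrt{\kappa(n^2+9n+2)/12}\,\log(1/\epsilon)$ when $\epsilon\to0$. Earlier bounds determined this complexity only up to constant factors, and were matched by batch methods. The exact rate shows that batch methods are suboptimal for every $n\ge2$, by a factor that approaches $2\sqrt3$ when $n$ and $\kappa$ are large.

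## 1 Introduction

Regularized empirical risk minimization asks for the solution of

$$
x^*_f=\arg\min_x f(x),\qquad f(x)=\frac{\mu}{2}\|x\|^2+\frac1n\sum_{i=1}^n g_i(x), \tag{1}
$$

where each $g_i$ is convex and has $(L-\mu)$-Lipschitz gradients. A *batch* method evaluates all $n$ gradients at the same point before it moves. An *incremental* method may move after each evaluation. To compare the two, we count component gradients and write $\kappa=L/\mu$.

Agarwal and Bottou (2015) formalized this model as the Incremental First-order Oracle (IFO). They proved that deterministic algorithms need $\Omega(n+\sqrt{n(\kappa-1)}\log(1/\epsilon))$ calls to reach a relative error $\epsilon$. Woodworth and Srebro (2016) raised the deterministic bound to order $n\sqrt\kappa\log(1/\epsilon)$ for small $\epsilon$, which is also the cost of accelerated batch gradient descent.

These results leave an unspecified constant in the exponent of the error. The upper and lower bounds on the error after $K$ calls therefore differ by a factor exponential in $K$. In particular, they cannot tell whether a deterministic algorithm gains anything by being incremental. For a single function the picture is sharper: the triple momentum method of Van Scoy et al. (2018) converges with the factor $1-1/\sqrt\kappa$ per gradient, and Drori and Taylor (2022) proved that this factor is optimal.

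This paper finds the optimal factor for every $n$. It is the root $\rho\in(0,1)$ of

$$
\frac{(1-\rho^n)^2}{\rho^n(2-\rho^n)}+\frac12\sum_{l=1}^{n-1}\left(\rho^{\,n-2l}-1\right)=\frac{n}{\kappa-1}. \tag{2}
$$

We prove that every deterministic IFO algorithm has worst-case relative error at least $\rho^K$ after $K$ calls, and we give an algorithm that converges at this rate. The lower bound allows each index to depend on all previous answers, whereas the algorithm simply cycles through the components.

Deterministic incremental methods with linear rates include the incremental aggregated gradient method, analyzed by Gürbüzbalaban et al. (2017), and the cyclic method of Mokhtari et al. (2018). The latter improves on unaccelerated gradient descent. To our knowledge, no deterministic method was previously shown to improve on the optimal batch rate over the whole class (1). Randomized methods form a separate line of work, which we discuss after the main result.

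Section 2 gives the model and the theorems, and Section 3 compares batch and incremental methods. Section 4 proves the lower bound. The matching algorithm and its analysis are in Appendix A.

## 2 Setup and main result

We use the setting of Agarwal and Bottou (2015). The domain is the Hilbert space $\ell_2$, and the parameters $n\ge1$ and $L>\mu>0$ are known to the algorithm. A function is $M$-smooth when its gradient is $M$-Lipschitz.

**Definition 1.** The class $\mathcal F_n^{\mu,L}(\ell_2)$ consists of the sums (1) on $\ell_2$ whose components $g_i$ are convex and $(L-\mu)$-smooth.

**Definition 2.** An IFO call at $(i,x)$ returns $g_i(x)$ and $g_i'(x)$. A deterministic IFO algorithm with $K$ calls queries $(i_1,x_0),\dots,(i_K,x_{K-1})$ and outputs $x_K$. Each query, and the output, is an arbitrary function of the preceding answers.

Equation (2) has exactly one root in $(0,1)$. Indeed, its first term decreases strictly from $+\infty$ to $0$ on this interval. Pairing $l$ with $n-l$ turns its second term into $\frac12\sum_{l=1}^{n-1}(\cosh((n-2l)\log\rho)-1)$, which is nonincreasing and vanishes at $\rho=1$. From now on, $\rho$ denotes this root.

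**Theorem 1.** *For every deterministic IFO algorithm with $K\ge0$ calls and every $\gamma>0$, there is an $f\in\mathcal F_n^{\mu,L}(\ell_2)$ with $\|x_f^*\|=\gamma$ and*

$$
\|x_K-x_f^*\|\ \ge\ \gamma\,\rho^K .
$$

The next result shows that $\rho$ cannot be replaced by any larger number, for any $n$ and $\kappa$.

**Theorem 2.** *The deterministic cyclic algorithm of Appendix A satisfies, for every $f\in\mathcal F_n^{\mu,L}(\ell_2)$ and every $K\ge n$,*

$$
\|x_K-x_f^*\|\ \le\ C\,\rho^{K-n}\,\|x_f^*\|,\qquad C=\frac{\kappa}{\kappa-1}\sqrt{8n\kappa}.
$$

Let $K^*(\epsilon)$ be the smallest number of calls with which a deterministic algorithm can guarantee $\|x_K-x_f^*\|\le\epsilon\|x_f^*\|$ on the whole class. Solving the two bounds for $K$ gives the following.

**Corollary 3.** *Let $T=1/\log(1/\rho)$. For every $\epsilon\in(0,1)$,*

$$
T\log(1/\epsilon)\ \le\ K^*(\epsilon)\ \le\ T\log(1/\epsilon)+T\log C+n+1 .
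$$

*In particular, $K^*(\epsilon)/\log(1/\epsilon)\to T$ as $\epsilon\to0$.*

**Comparison with earlier lower bounds.** For $K\ge n$, Theorem 1 of Agarwal and Bottou (2015) gives the error $\gamma q^{2K/n}$, where

$$
q=\frac{\sqrt{\kappa_n}-1}{\sqrt{\kappa_n}+1},\qquad \kappa_n=1+\frac{\kappa-1}{n}.
$$

Proposition 4 below implies $\rho^n>q$, so our bound is larger for all $n$ and $\kappa$. For $K<n$, their bound $\gamma$ is already exact.

Theorem 4 of Woodworth and Srebro (2016) requires $\Omega(n\sqrt\kappa\log(\epsilon_0/(\kappa\epsilon)))$ calls to reduce the objective gap from $\epsilon_0$ to $\epsilon$, provided $n\ge2$, $\kappa>73$ and $\epsilon_0>3\kappa\epsilon$. Their result also allows proximal queries. It identifies the order of $T$, while Corollary 3 identifies its value.

**Comparison with optimal gradient methods.** For $n=1$, equation (2) gives $\rho=1-1/\sqrt\kappa$, the rate of Van Scoy et al. (2018) and Drori and Taylor (2022). Since the components may all be equal, this is also the best factor per pass for batch methods, whatever $n$ is. We will see that $\rho^n$ is strictly smaller for $n\ge2$.

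**Comparison with randomized algorithms.** Randomized methods achieve complexities of order $(n+\sqrt{n\kappa})\log(1/\epsilon)$ for small $\epsilon$ (Allen-Zhu, 2017; Lan and Zhou, 2018). Lower bounds for them, under various assumptions, appear in Lan and Zhou (2018), Woodworth and Srebro (2016), Arjevani and Shamir (2016) and Hannah et al. (2018). These methods beat the rate $\rho$ when $n$ and $\kappa$ are large, so the restriction of Theorem 1 to deterministic algorithms is necessary.

## 3 Consequences for batch and incremental optimization

The following estimates make equation (2) easier to interpret. They are proved at the end of Section 4.

**Proposition 4.** *The rate $\rho$ and the constant $T=1/\log(1/\rho)$ have these properties.*

*(a) $1-1/\sqrt{\kappa_n}\le\rho^n\le1-1/\sqrt\kappa$. Equality holds on the left exactly when $n\le2$, and on the right exactly when $n=1$.*

*(b) $n\sqrt{(\kappa-1)/12}\le T\le n\sqrt\kappa$.*

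*(c) As $\kappa\to\infty$, uniformly in $n$,*

$$
T=\left(1+O(\kappa^{-1/2})\right)\sqrt{\frac{\kappa\,(n^2+9n+2)}{12}} .
$$

*(d) For fixed $\kappa$ and $n\to\infty$, the factor per pass $\rho^n$ tends to $e^{-\theta_\infty}$, where $\theta_\infty>0$ solves*

$$
\frac{\sinh\theta_\infty}{\theta_\infty}=\frac{\kappa+1}{\kappa-1}.
$$

Table 1 expresses these results in passes over the data, a pass being $n$ calls.

| | $n=1$ | $n=2$ | $n=3$ | $n=10$ | $n=100$ | $n\to\infty$ |
|---|---|---|---|---|---|---|
| Lower bound of Agarwal and Bottou | 0.250 | 0.177 | 0.144 | 0.079 | 0.025 | 0 |
| Best batch method | 1 | 1 | 1 | 1 | 1 | 1 |
| Best deterministic IFO method | 1 | 0.707 | 0.593 | 0.400 | 0.301 | 0.289 |

*Table 1: The coefficient of $\sqrt\kappa\log(1/\epsilon)$ in the number of passes, as $\epsilon\to0$ and then $\kappa\to\infty$.*

**Problems with two components.** For $n=2$, the factor per pass is $1-1/\sqrt{\kappa_2}$. The number $\kappa_n$ is the condition number of each block when the components act on orthogonal subspaces. Thus the rate for two components that interact is the same as for two that do not. Part (a) shows that this fails for every $n\ge3$.

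**Problems with many components.** When $n$ and $\kappa$ are large, the optimal method needs about $2\sqrt3\approx3.46$ times fewer passes than the best batch method at high accuracy. This gain requires no similarity between the components.

**The order of the queries.** Theorem 1 covers every deterministic rule for selecting components, including greedy rules based on the observed gradients. None has a better worst-case linear rate than the fixed cyclic order of Theorem 2.

## 4 Proof of main result

We use a resisting oracle (Nemirovsky and Yudin, 1983) that reveals one coordinate of the minimizer per call. Optimality prescribes, coordinate by coordinate, the sum of the $n$ component gradients at the minimizer. The oracle must split this sum among the components. It suffices to satisfy one quadratic inequality for each interval between successive calls to a component, and the main difficulty is to do so without knowing the future indices.

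Two ingredients come from earlier work. Postponing decisions about components that have not been called is the idea behind the bound of Woodworth and Srebro (2016). Defining a hard function by maximizing over a convex hull of prescribed gradients follows Drori (2017) and Drori and Taylor (2022). The splitting rule of Lemma 6 is the new ingredient.

### 4.1 Preliminaries

Here and in the appendix we write

$$
\lambda=\kappa-1,\qquad R=\rho^n,\qquad \xi=\frac{1-R}{2-R},\qquad c_l=\rho^{\,n-2l},\qquad S=\sum_{l=1}^n c_l .
$$

Note that $0<\xi<1/2$ and $S\ge c_n=1/R>1$. Since $1/R-1-\xi=2(1-R)^2/(R(2-R))$, equation (2) is equivalent to

$$
S-\xi=n+\frac{2n}{\lambda}. \tag{3}
$$

Define

$$
B_0=4\xi(1-\xi),\qquad B_l=\rho^{-2}B_{l-1}+1-c_l^2\quad(1\le l\le n). \tag{4}
$$

**Lemma 5.** *We have $B_l\ge B_0$ for $0\le l\le n-1$, and $B_n=1-(1-\xi)^2\le B_0$.*

**Proof.** Unrolling (4) gives

$$
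\rho^{2l}B_l=B_0+\sum_{k=1}^l\left(\rho^{2k}-\rho^{2(n-k)}\right).
$$

For $l\le n-1$, the sum adds the $l$ largest of $\rho^2,\dots,\rho^{2(n-1)}$ and subtracts the $l$ smallest. It is therefore nonnegative, and $B_l\ge B_0$. For $l=n$, the sum is $R^2-1$. Since $1-2\xi=R(1-\xi)$, we have $B_0=1-R^2(1-\xi)^2$. Hence $B_n=1-(1-\xi)^2\le B_0$. ∎

The coordinates of the minimizer will be

$$
a_u=\gamma\sqrt{1-\rho^2}\,\rho^{u-1},\qquad\text{so that}\qquad \sum_{u>K}a_u^2=\gamma^2\rho^{2K}. \tag{5}
$$

We define $a_0$ by the same formula.

### 4.2 Splitting the coordinates across components

Consider an index sequence $i_1,i_2,\dots$ that is revealed one term at a time.

**Lemma 6.** *There is a rule with the following behavior. Suppose it reads $i_t=j$, and let $\tau$ be the previous time at which $j$ appeared, with $\tau=0$ if there is none. Using only $i_1,\dots,i_t$, the rule permanently assigns numbers $b_{j,u}\in[0,S]$ for $\tau<u\le t$, such that:*

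*(a) $b_{j,t}\ge1$;*

*(b) if $\tau\ge1$, then*

$$
B_0a_\tau^2+\sum_{u=\tau+1}^t\left(1-b_{j,u}^2\right)a_u^2-B_na_t^2\ \ge\ 0;
$$

*(c) for each $u\ge1$, once $b_{1,u},\dots,b_{n,u}$ are all assigned, their sum is $S$.*

For the cyclic order, one can take $b_{j,\tau+l}=c_l$ between successive calls. The sum in (b) then telescopes through the values $B_la_{\tau+l}^2$, which we think of as a running balance. For other orders, we exchange these balances between components by an uncrossing argument.

**Proof.** After time $t$, let $\tau_i$ be the last time at which $i$ appeared, or $0$ if it has not appeared. Keep the components in a list, initially in any order, and move each one to the front when it appears. Thus $\tau_i$ is nonincreasing along positions $1,\dots,n$.

The rule maintains, for each $i$, a path of balances $P_i(u)$, $\tau_i\le u\le t$. Define the allowances and residuals

$$
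A_{i,u}=1+\frac{P_i(u-1)-P_i(u)}{a_u^2}\quad(\tau_i<u\le t),
\qquad
r_u=S-\sum_{i:\,\tau_i\ge u}b_{i,u}\quad(1\le u\le t).
$$

We preserve three invariants.

- **(I1)** The component in position $l$ has balance $B_{l-1}a_t^2$ at time $t$.
- **(I2)** Along each path, $P_i(u)\ge B_0a_u^2$. Equality holds at $u=\tau_i$ if $\tau_i\ge1$.
- **(I3)** All allowances are nonnegative, and $0\le r_u\le\sum_{i:\,\tau_i<u}\sqrt{A_{i,u}}$ for $1\le u\le t$.

At time $0$, define the balances by (I1). Lemma 5 gives (I2), and (I3) is vacuous. Now assume the invariants hold after time $t-1$, and let $j=i_t$ be in position $m$. The rule performs three steps.

*Step 1: extend.* For each $l$, extend the path in position $l$ by the value $B_la_t^2$ at time $t$. By (I1) and (4), its new allowance is $c_l^2$. The square roots of the new allowances sum to $S=r_t$, so (I3) also holds at $u=t$.

*Step 2: uncross.* For $l=n-1,n-2,\dots,m$, let $i$ and $i'$ be the components in positions $l$ and $l+1$. Both paths are defined on $[\tau_i,t]$. On this interval, simultaneously replace $P_i$ by $\min(P_i,P_{i'})$ and $P_{i'}$ by $\max(P_i,P_{i'})$.

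Each such operation only permutes the balances at each time, so the inequalities in (I2) persist for $u\le t-1$. If $\tau_i\ge1$, then $P_i(\tau_i)=B_0a_{\tau_i}^2\le P_{i'}(\tau_i)$, so nothing changes at time $\tau_i$. Consequently the equalities in (I2) persist, and no allowance with $u\le\tau_i$ changes.

Consider next a time $u$ with $\tau_i<u\le t$. If one of the two paths is at least as large as the other at both $u-1$ and $u$, their allowances at $u$ are unchanged or exchanged. Otherwise, name the old paths $P$ and $Q$ so that $P(u-1)<Q(u-1)$ and $P(u)>Q(u)$. The old decrements are

$$
P(u-1)-P(u)\qquad\text{and}\qquad Q(u-1)-Q(u),
$$

and the new ones are

$$
P(u-1)-Q(u)\qquad\text{and}\qquad Q(u-1)-P(u).
$$

The new decrements lie between the old ones and have the same sum. The two allowances therefore remain nonnegative, and by concavity the sum of their square roots does not decrease. This preserves (I3).

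By Lemma 5, $B_na_t^2$ is the smallest balance at time $t$. Step 2 thus moves it to position $m$, and leaves $B_la_t^2$ in position $l+1$ for $m\le l\le n-1$.

*Step 3: assign.* Let $\tau=\tau_j$ and set

$$
b_{j,u}=\min\left\{r_u,\sqrt{A_{j,u}}\right\}\in[0,S]\qquad(\tau<u\le t).
$$

We have $P_j(t-1)\ge B_0a_{t-1}^2\ge B_na_t^2=P_j(t)$, so $A_{j,t}\ge1$. Together with $r_t=S>1$, this proves (a). We also have

$$
(1-b_{j,u}^2)a_u^2\ \ge\ P_j(u)-P_j(u-1).
$$

Summing over $u$, and using $P_j(\tau)=B_0a_\tau^2$ when $\tau\ge1$, proves (b).

Finally, move $j$ to the front, set $\tau_j=t$, and replace its path by the single value $P_j(t)=B_0a_t^2$. The other components now occupy positions $2,\dots,n$ with final balances $B_1a_t^2,\dots,B_{n-1}a_t^2$. This gives (I1), and Lemma 5 gives (I2) at time $t$. Each affected residual has either become zero or decreased by $\sqrt{A_{j,u}}$, which is the term removed from the sum in (I3). Hence (I3) holds as well.

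Once all the numbers at time $u$ are assigned, the sum in (I3) is empty and $r_u=0$. This proves (c). ∎

### 4.3 Construction of a resisting oracle

At call $t\le K$, the oracle receives $(i_t,x_{t-1})$ and passes $i_t$ to the rule of Lemma 6. It then chooses a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ and to $x_0,\dots,x_{t-1}$. For each assigned number $b_{i,u}$, let

$$
\eta_{i,u}=\frac{1-b_{i,u}+\xi\,\mathbf 1\{i=i_u\}}{2}. \tag{6}
$$

For $i=i_t$, all of $\eta_{i,1},\dots,\eta_{i,t}$ are now known. The oracle forms

$$
w_t=\sum_{u=1}^t\eta_{i,u}a_uv_u-\xi a_tv_t,
\qquad
Y_{i,t}=\operatorname{conv}\{w_s:\ s\le t,\ i_s=i\},
$$

and the function

$$
h_{i,t}(x)=\max_{y\in Y_{i,t}}\left\{\Big\langle y,\ x-\sum_{u=1}^t(1-\eta_{i,u})a_uv_u\Big\rangle-\frac12\|y\|^2\right\}.
$$

It returns the value and gradient of $(L-\mu)h_{i,t}$ at $x_{t-1}$.

After the algorithm outputs $x_K$, extend the index sequence by repeating $1,\dots,n$ forever. Continue to define $b_{i,u}$, $\eta_{i,u}$, $v_t$ and $w_t$ in the same way, now taking each $v_t$ orthogonal to its predecessors and to $x_0,\dots,x_K$. Every $\eta_{i,u}$ is eventually assigned, and these numbers are bounded. We can therefore define

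$$
x^*=\sum_{u\ge1}a_uv_u,\qquad y_i^*=\sum_{u\ge1}\eta_{i,u}a_uv_u,\qquad p_i^*=x^*-y_i^* .
$$

Let $Y_i$ be the closed convex hull of $\{w_t:i_t=i\}$. The hard instance is

$$
g_i=(L-\mu)h_i,\qquad h_i(x)=\max_{y\in Y_i}\left\{\langle y,x-p_i^*\rangle-\frac12\|y\|^2\right\}. \tag{7}
$$

**Proposition 7.** *The function $f$ with components (7) belongs to $\mathcal F_n^{\mu,L}(\ell_2)$, and its minimizer is $x^*$.*

**Proof.** Each $h_i$ is a maximum of affine functions, hence convex. Its gradient is the unique maximizer in (7), namely the projection of $x-p_i^*$ onto $Y_i$. Projections are nonexpansive, so $h_i$ is $1$-smooth.

Along the times with $i_t=i$, the vectors $w_t$ converge to $y_i^*$. Thus $x^*-p_i^*=y_i^*$ belongs to $Y_i$, and $h_i'(x^*)=y_i^*$. By Lemma 6(c) and (3),

$$
\sum_{i=1}^n\eta_{i,u}=\frac{n-S+\xi}{2}=-\frac n\lambda\qquad\text{for every }u\ge1 .
$$

It follows that $f'(x^*)=\mu x^*-(L-\mu)x^*/\lambda=0$. ∎

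**Proposition 8.** *Every answer of the resisting oracle agrees with the components (7).*

**Proof.** Fix $i$ and abbreviate $\eta_u=\eta_{i,u}$ and $b_u=b_{i,u}$. We say that $u$ is a *visit* if $i_u=i$. For visits $t<s$, define

$$
W(t,s)=\xi(1-\xi)a_t^2+\sum_{t<u<s}\eta_u(1-\eta_u)a_u^2+(\eta_s-\xi)(1-\eta_s)a_s^2 .
$$

We first show that $W(t,s)\ge0$. If $u$ is not a visit, (6) gives $4\eta_u(1-\eta_u)=1-b_u^2$. At a visit $s$, (6) and Lemma 5 give

$$
4(\eta_s-\xi)(1-\eta_s)=(1-\xi)^2-b_s^2=1-b_s^2-B_n .
$$

For consecutive visits, $4W(t,s)$ is therefore the nonnegative quantity in Lemma 6(b). Next, Lemma 6(a) implies $\eta_u\le\xi$ at every visit $u$. For visits $t<u<s$, we thus have

$$
W(t,s)-W(t,u)-W(u,s)=\xi(\xi-\eta_u)a_u^2\ \ge\ 0 .
$$

By induction, $W(t,s)\ge0$ for all visits $t<s$.

Now let $t\le K$ be a visit, let $x=x_{t-1}$, and let $y$ be the maximizer that defines $h_{i,t}(x)$. Since $Y_{i,t}\subset\operatorname{Span}(v_1,\dots,v_t)$, the expressions maximized in $h_{i,t}$ and $h_i$ coincide on $Y_{i,t}$. So $y$ is the projection of $x-p_i^*$ onto $Y_{i,t}$, and

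$$
\langle p_i^*+y-x,\ w_s-y\rangle\ \ge\ 0 \tag{8}
$$

for every visit $s\le t$. If we prove (8) for the visits $s>t$, then $y$ is also the projection onto $Y_i$. In that case $h_i$ and $h_{i,t}$ have the same value and gradient at $x$, as required.

For a visit $s>t$,

$$
w_s-w_t=\xi a_tv_t+\sum_{t<u<s}\eta_ua_uv_u+(\eta_s-\xi)a_sv_s .
$$

By construction, $x\perp v_u$ for $u\ge t$, and $y\perp v_u$ for $u>t$. Among the points that generate $Y_{i,t}$, only $w_t$ has a component along $v_t$, and this component is $(\eta_t-\xi)a_t\le0$. Hence $\langle y,v_t\rangle\ge(\eta_t-\xi)a_t$, which gives $\langle p_i^*+y,v_t\rangle\ge(1-\xi)a_t$. Therefore

$$
\langle p_i^*+y-x,\ w_s-w_t\rangle\ \ge\ W(t,s)\ \ge\ 0 .
$$

Adding (8) for the visit $t$ yields (8) for the visit $s$. ∎

### 4.4 Proof of Theorem 1

The algorithm is deterministic. By Proposition 8, it makes the same queries and returns the same $x_K$ on the fixed function (7) as it does against the resisting oracle. Proposition 7 and (5) give $x_f^*=x^*$ and $\|x_f^*\|=\gamma$. Since $x_K\perp v_u$ for all $u>K$,

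$$
\|x_K-x_f^*\|^2\ \ge\ \sum_{u>K}a_u^2=\gamma^2\rho^{2K}. \qquad ∎
$$

It remains to justify the estimates used in Section 3.

**Proof of Proposition 4.** Let $\theta=\log(1/R)=n/T$, and let $\beta=(1-R)^2/(R(2-R))$, so that $(1-R)^2=\beta/(1+\beta)$. Equation (2) reads

$$
\frac n\lambda=\beta+\frac12\sum_{l=1}^{n-1}\Big(\cosh\big((1-2l/n)\theta\big)-1\Big). \tag{9}
$$

The sum is nonnegative and vanishes exactly when $n\le2$. Moreover, $\beta\ge(1-R)^2/(2R)=\cosh\theta-1$, which bounds each summand. Hence

$$
\frac{2n}{(n+1)\lambda}\ \le\ \beta\ \le\ \frac n\lambda ,
$$

and (a) follows, including the equality cases.

The upper bound in (b) holds because $\theta\ge1-R\ge1/\sqrt\kappa$. For the lower bound, use $\cosh x-1\ge x^2/2$ and $\sum_{l=1}^{n-1}(1-2l/n)^2=(n-1)(n-2)/(3n)$ in (9). This gives

$$
\frac n\lambda\ \ge\ \theta^2\left(\frac12+\frac{(n-1)(n-2)}{12n}\right)\ \ge\ \frac{n\theta^2}{12}.
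$$

Thus $\theta\le\sqrt{12/\lambda}$ for every $n$, which completes (b).

Expanding (9) for small $\theta$ gives, uniformly in $n$,

$$
\frac n\lambda=\theta^2\,(1+O(\theta))\left(1+\frac{(n-1)(n-2)}{12n}\right),
$$

which is (c).

For (d), divide (3) by $n$. The Riemann sum $S/n=\frac1n\sum_{l=1}^ne^{(2l/n-1)\theta}$ tends to $\sinh\theta/\theta$, uniformly on the compact range of $\theta$ given by (b). Also $\xi/n\to0$. The claim follows because $\sinh\theta/\theta$ is continuous and strictly increasing for $\theta>0$. ∎

## 5 Discussion

Theorems 1 and 2 settle the linear rate of deterministic incremental optimization for all $n$ and $\kappa$. Moving after every component gradient is strictly better than waiting for the full gradient. Choosing the components adaptively brings no further improvement in the worst-case rate. We close with three questions that this paper does not answer.

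1. What is the exact minimax error for a given $K$? Our two bounds differ by the factor $C\rho^{-n}$. For $n=1$, the exact error is known and is attained by a method with time-varying coefficients (Drori and Taylor, 2022; Taylor and Drori, 2023).
2. How does equation (2) change when the components are quadratic, or when proximal queries are allowed? Our hard functions are not quadratic, and Proposition 8 covers only values and gradients.
3. What is the exact rate over all randomized algorithms, with no restriction on how the indices are sampled?

## Appendix A. An optimal cyclic method

Let $f\in\mathcal F_n^{\mu,L}(\ell_2)$ be arbitrary. The functions $h_i=g_i/(L-\mu)$ are convex and $1$-smooth. Write $x^*=x_f^*$, $y_i^*=h_i'(x^*)$ and $p_i^*=x^*-y_i^*$. The optimality condition is

$$
x^*=-\frac\lambda n\sum_{i=1}^ny_i^* . \tag{10}
$$

The method keeps an estimate $\hat y_i$ of each $y_i^*$, together with the estimate $z$ of $x^*$ that (10) suggests. Like the method of Lan and Zhou (2018), it also stores one point per component. Its distinctive feature is that each new gradient corrects the estimates of the other components, with weights that depend on how recently they were called.

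The analysis combines two smoothness inequalities, as in the weighted off-by-one constraint of Lessard et al. (2016) that underlies the triple momentum method. Zhou et al. (2020) use related inequalities for randomized finite-sum methods.

### A.1 The algorithm

With the notation of Section 4.1, set

$$
\alpha=\frac{R(2-R)}{1-R},\qquad k_0=1-R,\qquad k_l=\frac\alpha2(c_l-1)\quad(1\le l\le n-1).
$$

**Initialization ($n$ calls).** Evaluate every $h_i'(0)$ and let $\bar y$ be their average. Set $p_i=-h_i'(0)$, $\hat y_i=h_i'(0)-\bar y$ and $z=0$.

**Iteration (one call).** For $j=1,2,\dots,n,1,2,\dots$, compute

$$
x=R^2(p_j+\hat y_j)+(1-R^2)z,\qquad y=h_j'(x),\qquad d=y-\hat y_j .
$$

Then update, with component indices taken modulo $n$,

$$
p_j\leftarrow x-y,\qquad z\leftarrow z-\alpha d,\qquad \hat y_{j-l}\leftarrow\hat y_{j-l}+k_ld\quad(0\le l\le n-1).
$$

**Output.** After $K$ calls in total, return $x_K=z$.

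The coefficients satisfy three identities:

$$
\begin{aligned}
\sum_{l=0}^{n-1}k_l&=\frac{\alpha n}{\lambda},\\
\sum_{l=0}^{n-1}\rho^{2l}k_l&=1-R^2-\frac{R\alpha n}{\lambda},\\
\rho^{2l}(2k_l+\alpha)&=\alpha R+(2-R^2)\mathbf 1\{l=0\}.
\end{aligned}\tag{11}
$$

The first is equation (2) multiplied by $\alpha$. The second follows from the first, because $\rho^{2l}k_l=-Rk_{n-l}$ for $1\le l\le n-1$. The third is a direct substitution. By the first identity, the relation $z=-\frac\lambda n\sum_i\hat y_i$ holds throughout the run.

### A.2 A potential function

Fix a component $i$. For a point $x$, write $y=h_i'(x)$ and $p=x-y$, and define

$$
D_i(x)=h_i(x)-h_i(x^*)-\langle y_i^*,x-x^*\rangle-\frac12\|y-y_i^*\|^2 .
$$

Let $\tilde x,\tilde y,\tilde p$ be a second such triple. Every convex $1$-smooth function satisfies

$$
h_i(\tilde x)\ \ge\ h_i(x)+\langle y,\tilde x-x\rangle+\frac12\|\tilde y-y\|^2
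$$

(Nesterov, 2004, Theorem 2.1.5, whose proof holds in any Hilbert space). This shows that $D_i\ge0$, and it rearranges to

$$
D_i(x)\ \le\ D_i(\tilde x)+\langle y-y_i^*,\ p-\tilde p\rangle . \tag{12}
$$

Between iterations, label the components by their *age* $l\in\{0,\dots,n-1\}$. Age $0$ is the component just called and age $n-1$ is the next one to be called. Let $D^{(l)}$ be the value of $D_i$ at the latest query point of the component $i$ of age $l$. Let $e_l=\hat y_i-y_i^*$ be the error of its estimate, and let $e=z-x^*$. By (10),

$$
\sum_{l=0}^{n-1}e_l=-\frac n\lambda\,e . \tag{13}
$$

Define

$$
E=\sum_{l=0}^{n-1}\rho^{2l}\langle e_l,e_l-e\rangle,\qquad V=E+\sum_{l=0}^{n-1}\rho^{2l}D^{(l)} .
$$

**Lemma 9.** *We have $V\ge\frac14(1-R)^2\|e\|^2$.*

**Proof.** Since $V\ge E$, it suffices to bound $E$. We have $4\langle e_l,e_l-e\rangle=\|e-2e_l\|^2-\|e\|^2$. By (13) and (3), $\sum_l(e-2e_l)=(S-\xi)e$. Put $S'=\sum_{l=0}^{n-1}c_l=S+R-1/R$, so that $0<S'\le S$. Then $\sum_l\rho^{2l}=RS$ and $\sum_l\rho^{-2l}=S'/R$. The Cauchy–Schwarz inequality gives

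$$
4E\ \ge\ R\left(\frac{(S-\xi)^2}{S'}-S\right)\|e\|^2
=\frac{S(1-R^2-2R\xi)+R\xi^2}{S'}\,\|e\|^2 .
$$

Finally, $\xi\le1-R$ implies $1-R^2-2R\xi\ge(1-R)^2$. ∎

**Lemma 10.** *If $V$ and $V^+$ are the potentials before and after an iteration, then $V^+\le\rho^2V$.*

**Proof.** Label the components by their ages *after* the iteration, so that the queried component $j$ has label $0$. Let $e_l$, $e$ and $D^{(l)}$ denote the values *before* the update, with these labels. Since $j$ previously had age $n-1$,

$$
\rho^2V=R^2\left(D^{(0)}+\langle e_0,e_0-e\rangle\right)+\sum_{l=1}^{n-1}\rho^{2l}\left(D^{(l)}+\langle e_l,e_l-e\rangle\right). \tag{14}
$$

Apply (12) at the new query point $x$ twice. First take $\tilde x$ to be the previous query point of $j$, with weight $R^2$. Then take $\tilde x=x^*$, with weight $1-R^2$. We have $y-y_j^*=e_0+d$, and the definition of $x$ gives

$$
(x-y)-R^2p_j-(1-R^2)p_j^*=(1-R^2)(e-e_0)-d .
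$$

Hence

$$
D_j(x)\ \le\ R^2D^{(0)}+\left\langle e_0+d,\ (1-R^2)(e-e_0)-d\right\rangle .
$$

Writing $G=(2-R^2)e_0-(1-R^2)e$, this becomes

$$
D_j(x)+\langle e_0,e_0-e\rangle+\langle d,G\rangle+\|d\|^2\ \le\ R^2\left(D^{(0)}+\langle e_0,e_0-e\rangle\right). \tag{15}
$$

The update replaces $e_l$ by $e_l+k_ld$ and $e$ by $e-\alpha d$. The new value of $E$ is therefore

$$
E^+=\sum_l\rho^{2l}\langle e_l,e_l-e\rangle
+\Big\langle d,\sum_l\rho^{2l}\big((2k_l+\alpha)e_l-k_le\big)\Big\rangle
+\|d\|^2\sum_l\rho^{2l}k_l(k_l+\alpha).
$$

By (11) and (13),

$$
\sum_l\rho^{2l}\big((2k_l+\alpha)e_l-k_le\big)=(2-R^2)e_0-(1-R^2)e=G .
$$

This linear identity holds for any quantities that satisfy (13). By (11), these include the scalars $e_l=k_l$ and $e=-\alpha$. For that choice it reads

$$
2\sum_l\rho^{2l}k_l(k_l+\alpha)=(2-R^2)(1-R)+(1-R^2)\alpha=2 .
$$

Thus $E^+=\sum_l\rho^{2l}\langle e_l,e_l-e\rangle+\langle d,G\rangle+\|d\|^2$. It follows that $V^+$ equals the left side of (15) plus the sum over $l\ge1$ in (14). By (15), this is at most $\rho^2V$. ∎

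### A.3 Proof of Theorem 2

After initialization, $e=-x^*$. Let $\delta_i=h_i'(0)-y_i^*$. Inequality (12), with $x=0$ and $\tilde x=x^*$, gives

$$
0\ \le\ D_i(0)\ \le\ \langle\delta_i,e-\delta_i\rangle .
$$

In particular, $\|e-2\delta_i\|\le\|e\|$. The initial error of component $i$ is $\delta_i-\bar y$, and

$$
\|\bar y\|=\frac{\|f'(0)\|}{L-\mu}\ \le\ \frac\kappa\lambda\|x^*\| .
$$

The term of component $i$ in the initial potential $V_0$, before weighting, is therefore

$$
D_i(0)+\langle\delta_i-\bar y,\ \delta_i-\bar y-e\rangle
\ \le\ \|\bar y\|^2+\langle\bar y,e-2\delta_i\rangle
\ \le\ 2\frac{\kappa^2}{\lambda^2}\|x^*\|^2 .
$$

The weights lie in $(0,1]$, so $V_0\le2n(\kappa/\lambda)^2\|x^*\|^2$. After $K-n$ iterations, Lemmas 9 and 10 and Proposition 4(a) give

$$
\|x_K-x^*\|^2\ \le\ \frac{4\rho^{2(K-n)}V_0}{(1-R)^2}\ \le\ 8n\kappa\,\frac{\kappa^2}{\lambda^2}\,\rho^{2(K-n)}\|x^*\|^2 . \qquad ∎
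$$
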